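# ON THE COST OF MATRIX ITERATIONS FOR A SYSTEM OF NONLINEAR MATRIX EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many products and inversions of $n\times n$ matrices are needed to approximate the minimal positive solution of $A_1X^2+B_1Y+C_1=0$, $A_2Y^2+B_2X+C_2=0$, when linear combinations are free. We consider positive stochastic systems with $B_1=B_2=-I$ and condition number at most $\kappa$, where $\kappa\ge 8$. If the scalars do not depend on the data, accuracy $\varepsilon\le 1/16$ costs $\Theta(\kappa\log(1/\varepsilon))$ operations once $n\ge\kappa\log_2(1/\varepsilon)+33$. The fixed-point iteration is therefore optimal up to a constant, although a single quadratic matrix equation needs only $O(\log\kappa+\log\log(1/\varepsilon))$ operations. The lower bound applies already to the second Newton iterate. For exponentially large $n$ it also holds with data-dependent scalars. Finally, a uniformly quadratically convergent iteration built from these operations, with data-independent scalars, needs $\Omega(n^2)$ of them per step.

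## 1. Introduction

We study the system of nonlinear matrix equations

$$
\begin{cases}F_1(X,Y)=A_1X^2+B_1Y+C_1=0,\\ F_2(X,Y)=A_2Y^2+B_2X+C_2=0,\end{cases}\tag{1.1}
$$

with unknowns $X,Y\in\mathbb R^{n\times n}$. Kim, Seo and Kim [8] assume that $A_i$ is positive or nonnegative irreducible, that $C_i\ge0$, that $-B_i$ is a nonsingular $M$-matrix, and that $F_1,F_2\le0$ at some positive pair. They show that Newton's iteration

$$
\begin{cases}A_1X_iH_{i,1}+A_1H_{i,1}X_i+B_1H_{i,2}=-F_1(X_i,Y_i),\\ A_2Y_iH_{i,2}+A_2H_{i,2}Y_i+B_2H_{i,1}=-F_2(X_i,Y_i),\\ X_{i+1}=X_i+H_{i,1},\qquad Y_{i+1}=Y_i+H_{i,2},\end{cases}\tag{1.2}
$$

increases from $X_0=Y_0=0$ to the minimal solution $(S_X,S_Y)$. They recommend (1.2) because its matrices have order $n$, whereas merging (1.1) into one equation doubles the order. However, each step is still a coupled linear system in $2n^2$ unknowns. We ask what can be achieved with operations on $n\times n$ matrices alone.

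For the single equation

$$AZ^2+BZ+C=0\tag{1.3}$$

such operations are very effective. In the stochastic case, logarithmic reduction [9] performs a fixed number of products and inversions per step, and the number of steps grows only logarithmically with the condition number. Fixed-point, cyclic reduction and Newton methods for the related equations of tree-like processes are compared in [1]. The papers [4, 12] bound the number of Newton steps for general monotone polynomial systems. These results concern particular methods, and we know of no earlier lower bound for (1.1) that covers a class of methods.

We consider methods built from linear combinations, products and inversions, and we count the last two. Our systems are positive and stochastic, with $B_i=-I$ and condition number at most $\kappa$, so they satisfy all the assumptions of [8]. Let $\kappa\ge8$, $\varepsilon\le1/16$ and $T=\kappa\log_2(1/\varepsilon)$. We prove the following.

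1. If the scalars do not depend on the data and $n\ge T+33$, the least cost of guaranteeing accuracy $\varepsilon$ lies between $T/16$ and $4T$. The upper bound comes from the fixed-point iteration. For (1.3) the cost is $O(\log T)$.
2. Under the same assumptions, the cost is $\Omega(T/\log T)$ even if solving a Sylvester equation of order $n$ counts as one operation.
3. If $n\ge2^{T/16+6}$, at least $T/32$ products and inversions are needed even when the scalars depend arbitrarily on the data and conjugate transposition is free.
4. For fixed $n\ge128$ and $\kappa=8$, a uniformly quadratically convergent iteration with data-independent scalars needs more than $n^2/8192$ products and inversions per step.

The lower bounds also apply to approximating the second iterate $X_2$ of (1.2). They do not apply to algorithms that work with individual entries, such as Gaussian elimination on the Kronecker form of (1.2).

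Our model is that of noncommutative circuits with division [6]. The rank method for noncommutative computation is due to Nisan [10]. Recent bounds of this kind [11] concern exact, division-free evaluation of polynomials, so accuracy and conditioning play no part in them. We combine this method with the calculus of displacement and off-diagonal ranks [2, 7], and with approximate rank as used in communication complexity [3]. The hard systems are suggested by the correspondence between matrix equations and pushdown automata [5]. When (1.3) is expanded, the pending factors are all equal and only their number matters. When (1.1) is expanded, they form a word in $X$ and $Y$, which can store information.

Section 2 defines the model and proves the bounds. Section 3 evaluates them in two cases, and Section 4 concludes.

Throughout, inequalities between matrices are entrywise, $\mathbf 1$ is the vector of ones, $e_j$ is a coordinate vector, and $M^*$ is the conjugate transpose of $M$. We write $\|\cdot\|$ for the maximum norm of a vector and the maximum absolute row sum of a matrix. For a complex matrix we put $\langle M\rangle=|\operatorname{Re}M|+|\operatorname{Im}M|$, with absolute values taken entrywise.

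## 2. A lower bound for matrix iterations

We call (1.1) *stochastic* if $B_i=-I$, $A_i,C_i\ge0$ and $(A_i+C_i)\mathbf 1=\mathbf 1$ for $i=1,2$. It then reads

$$(X,Y)=\Phi(X,Y):=(A_2Y^2+C_2,\ A_1X^2+C_1).$$

The fixed-point iterates $(X^{(j)},Y^{(j)})=\Phi^j(0,0)$ increase and have row sums at most one. Hence they converge to the minimal nonnegative solution $(S_X,S_Y)$.

**Definition 2.1.** The *condition number* of a stochastic system is $\|\sum_{j\ge0}N^j\|\in[1,\infty]$, where

$$N=\begin{pmatrix}0&A_2(I+S_Y)\\ A_1(I+S_X)&0\end{pmatrix}.$$

The class $\mathcal S_n(\kappa)$ consists of the stochastic systems of order $n$ with $A_i>0$, $C_i>0$ and condition number at most $\kappa$.

To explain the name, let $d_j$ be the vector obtained by stacking $\mathbf 1-X^{(j)}\mathbf 1$ and $\mathbf 1-Y^{(j)}\mathbf 1$. The identity $\mathbf 1-X^{(j+1)}\mathbf 1=A_2(I+Y^{(j)})(\mathbf 1-Y^{(j)}\mathbf 1)$ and its counterpart for $Y^{(j+1)}$ give

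$$d_0=\mathbf 1,\qquad 0\le d_{j+1}\le Nd_j.\tag{2.1}$$

If the condition number is finite, then $d_j\to0$, so $S_X$ and $S_Y$ have row sums one. The derivative $\Phi'(S_X,S_Y)$ preserves nonnegativity and then acts on stacked row sums as $N$ does. Therefore its spectral radius is less than one. Moreover, with the norm $\max\{\|X\|,\|Y\|\}$ on pairs, the condition number equals the norm of $(I-\Phi'(S_X,S_Y))^{-1}$. This is the norm of the inverse Fréchet derivative of (1.1) at the solution.

**Definition 2.2.** A *scheme* is a finite list of instructions that starts from $I,A_1,A_2,C_1,C_2$. Each instruction forms a linear combination of available matrices, a product of two of them, or the inverse of one. The complex scalars of the linear combinations are part of the scheme. The *cost* is the number of products and inversions, and the last matrix $Z$ is the *output*. For a system in $\mathcal S_n(\kappa)$ we put

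$$\operatorname{err}=\min\{\|Z-S_X\|,\ \|Z-X_2\|\},$$

where $X_2$ is the second iterate of (1.2). If a singular matrix has to be inverted, the scheme *breaks down* and $\operatorname{err}=\infty$.

A scheme may depend on $n$, $\kappa$ and the required accuracy. A lower bound on $\operatorname{err}$ applies both to the solution and to the Newton iterate. We first give the upper bound.

**Theorem 2.3.** *Let $\kappa\ge2$. The iterate $X^{(j)}$ is the output of a scheme of cost at most $2j$, and on $\mathcal S_n(\kappa)$ it satisfies*

$$\|S_X-X^{(j)}\|\le4(1-1/\kappa)^j.$$

*Proof.* Only the chain $X^{(j)},Y^{(j-1)},X^{(j-2)},\dots$ is needed, and each member costs two products.

The vector $v=\sum_iN^i\mathbf 1$ satisfies $v\le\kappa\mathbf 1$ and $Nv=v-\mathbf 1\le(1-1/\kappa)v$. Let $c=\lceil\kappa\rceil$ and $j\ge c-1$. Since the $d_i$ decrease, (2.1) gives

$$c\,d_j\le\sum_{i=j-c+1}^{j}d_i\le N^{j-c+1}v\le\kappa(1-1/\kappa)^{j-c+1}\mathbf 1.$$

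Now use $\|S_X-X^{(j)}\|\le\|d_j\|$ and $(1-1/\kappa)^{-\kappa}\le4$. For $j<c-1$ the asserted bound is at least one, so it holds as well. ∎

**Remark 2.4.** If $A_1=A_2$ and $C_1=C_2$, then $S_X=S_Y$ solves (1.3). By [9], $k$ steps of logarithmic reduction, at cost $O(k)$, give the probabilities that the associated quasi-birth-death process passes from level 1 to level 0 without visiting level $2^{k+1}$. The paths counted by $X^{(j)}$ do not rise above level $j$. So the output lies between $X^{(j)}$ and $S_X$ whenever $j<2^{k+1}$. By Theorem 2.3, accuracy $\varepsilon$ then costs $O(\log\kappa+\log\log(1/\varepsilon))$.

The lower bounds use the fact that one operation can only double or triple an off-diagonal rank. For an orthogonal projector $Q$, write $\nabla M=QM-MQ$.

**Lemma 2.5.** *Suppose that a scheme of cost $s$ runs without breakdown on four complex square matrices, and that the columns of $\nabla M$ lie in one space of dimension $d$ for all four inputs $M$. Then $\operatorname{rank}\nabla Z\le2^sd$. If that space also contains the columns of the four matrices $\nabla(M^*)$, and conjugate transposition is allowed at no cost, then $\operatorname{rank}\nabla Z\le3^sd$.*

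*Proof.* We maintain a space $\mathcal U$ containing the columns of $\nabla M$ for every available $M$. Linear combinations leave $\mathcal U$ unchanged. Since

$$\nabla(MM')=(\nabla M)M'+M\nabla M',\qquad \nabla(M^{-1})=-M^{-1}(\nabla M)M^{-1},$$

it suffices to pass to $\mathcal U+M\mathcal U$ after a product and to $\mathcal U+M^{-1}\mathcal U$ after an inversion. For the second assertion, form the conjugate transpose together with each new matrix. This adds one further summand, $M'^*\mathcal U$ or $(M^*)^{-1}\mathcal U$. ∎

We now construct the hard systems. Let $\kappa>4$ and $\theta=1-4/\kappa$. We call $L_0,L_1,E,R_0,R_1\in\mathbb C^{p\times p}$ *admissible* if

$$(\langle L_0\rangle+\langle L_1\rangle)\mathbf 1\le\theta\mathbf 1,\qquad(\langle L_0\rangle+\langle L_1\rangle+\langle E\rangle)\mathbf 1\le\mathbf 1,\qquad\langle R_b\rangle\mathbf 1\le\mathbf 1\quad(b=0,1).$$

For $0<t\le1$, define

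$$
\begin{aligned}
\tilde A_1&=t\begin{pmatrix}I&0&0&0\\0&I&0&0\\0&0&0&0\\0&0&0&0\end{pmatrix},&
\tilde C_1&=t\begin{pmatrix}0&0&0&0\\0&0&0&0\\I&0&0&0\\0&0&0&R_1\end{pmatrix},\\
\tilde A_2&=t\begin{pmatrix}0&L_1&L_0&0\\0&0&0&0\\0&0&0&0\\0&0&0&0\end{pmatrix},&
\tilde C_2&=t\begin{pmatrix}0&0&0&E\\I&0&0&0\\0&0&0&0\\0&0&0&R_0\end{pmatrix}.
\end{aligned}\tag{2.2}
$$

The map $H\mapsto L_0HR_0+L_1HR_1$ has norm at most $\theta<1$. Hence the equation $H=tE+t^4(L_0HR_0+L_1HR_1)$ has the unique solution

$$H=\sum_{k\ge0}\ \sum_{w\in\{0,1\}^k}t^{4k+1}L_{w_1}\cdots L_{w_k}\,E\,R_{w_k}\cdots R_{w_1}.\tag{2.3}$$

The next lemma places (2.2) inside a positive stochastic system with condition number at most $\kappa$.

**Lemma 2.6.** *Let admissible matrices be given, and let $n>16p$. For every $t<1$ sufficiently close to $1$, there is a system in $\mathcal S_n(\kappa)$ with the following property. If a scheme, possibly with conjugate transpositions, does not break down on this system, then it does not break down on (2.2), and its output $\tilde Z$ on (2.2) satisfies*

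$$\|\tilde Z_{14}-H\|\le\operatorname{err}.$$

*Proof.* *Step 1: a stochastic system.* Let $f=(1,\mathrm i,-1,-\mathrm i)^T$, and let $\Pi$ be the cyclic permutation matrix with $\Pi f=\mathrm if$. In (2.2) with $t=1$, replace each entry $z$ by

$$(\operatorname{Re}z)^+I+(\operatorname{Im}z)^+\Pi+(\operatorname{Re}z)^-\Pi^2+(\operatorname{Im}z)^-\Pi^3,$$

where $a^\pm=\max\{\pm a,0\}$. This block is nonnegative with row sums $\langle z\rangle$. It maps $f$ to $zf$, and its transpose maps $f$ to $\bar zf$.

Append a fifth diagonal block of order $n-16p$, equal to $0$ in $A_i$ and to $I$ in $C_i$. By admissibility, the row sums of $A_i+C_i$ are at most one. Add the missing amounts to the last column of $C_i$. This gives a stochastic system with coefficients $A_i^0,C_i^0$.

Induction on the fixed-point iterates shows that its solution has the following pattern. Block row 2 of $S_X$ and block row 3 of $S_Y$ equal $(I,0,0,0,0)$. All other block rows vanish outside block columns 4 and 5.

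Put $\omega=(1+3\theta)/(1-\theta)$, and take the blockwise constant vectors

$$v_X=(\omega,1,1,1,1),\qquad v_Y=(\omega+2,\omega+2,1,1,1).$$

Blocks 1 and 2 of $(I+S_X)v_X$ are at most $\omega+1$. Blocks 2 and 3 of $(I+S_Y)v_Y$ are at most $\omega+3$. Since $1+\theta(\omega+3)=\omega$, the stacked vector $v$ satisfies $\mathbf 1+Nv\le v$. Thus $\sum_jN^j\mathbf 1\le v$, and the condition number is at most $\omega+2=\kappa-1$.

*Step 2: positivity.* For $t<1$, set

$$A_i=tA_i^0+\frac{1-t}{2n}\mathbf 1\mathbf 1^T,\qquad C_i=tC_i^0+\frac{1-t}{2n}\mathbf 1\mathbf 1^T.$$

This system is positive and stochastic. As $t\to1$, any limit point of its minimal solution dominates all fixed-point iterates of the system in Step 1, and hence dominates their limit. That limit has row sums one, while the limit point has row sums at most one, so the two are equal. Therefore $N$ converges to the corresponding matrix of Step 1, whose spectral radius is less than one. The condition numbers converge too, and the system lies in $\mathcal S_n(\kappa)$ for $t$ close to $1$.

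*Step 3: restriction.* Let $W$ be $I_{4p}\otimes f$ followed by $n-16p$ zero rows. We have $\mathbf 1^Tf=0$, and the amounts added in Step 1 are constant on each group of four rows. Hence each coefficient $M$ and its counterpart $\tilde M$ in (2.2) satisfy

$$MW=W\tilde M,\qquad M^*W=W\tilde M^*.\tag{2.4}$$

These relations are preserved by linear combinations, products and conjugate transposition. If $M$ is nonsingular, then so is $\tilde M$, because $W$ is injective, and (2.4) holds for the inverses. Thus $ZW=W\tilde Z$.

*Step 4: the solution and the Newton iterate.* Let $\tilde\Phi$ be the map $\Phi$ formed with (2.2). Consider pairs $(\tilde C_2+D_1,\tilde C_1+D_2)$, where $D_1$ is supported on block $(1,4)$ and $D_2$ on blocks $(1,4)$ and $(2,4)$. Denote these three blocks of the pair by $K,K',K''$. Block multiplication shows that $\tilde\Phi$ preserves this set of pairs and acts by

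$$(K,K',K'')\mapsto\big(tE+t^2(L_0K'+L_1K''R_1),\ t^2KR_0,\ t^2K\big).$$

Two applications send $K$ to $tE+t^4(L_0KR_0+L_1KR_1)$. So the iterates starting from $\tilde\Phi(0,0)=(\tilde C_2,\tilde C_1)$ converge, and the first component $\tilde S$ of their limit has $\tilde S_{14}=H$. By (2.4), $S_XW=W\tilde S$.

In (1.2) we have $(X_1,Y_1)=(C_2,C_1)$, and $(X_2,Y_2)$ is the fixed point of the linearization $\Psi$ of $\Phi$ at $(X_1,Y_1)$. Since $0\le\Phi'(X_1,Y_1)\le\Phi'(S_X,S_Y)$, this fixed point is the limit of $\Psi^j(X_1,Y_1)$. On the pairs above, the corresponding linearization $\tilde\Psi$ satisfies

$$\tilde\Phi-\tilde\Psi=(\tilde A_2D_2^2,\ \tilde A_1D_1^2)=0.$$

Hence $X_2W=W\tilde S$ as well.

Finally, $\|Wx\|=\|x\|$ for all $x$. Therefore $\|\tilde Z-\tilde S\|$ is at most both $\|Z-S_X\|$ and $\|Z-X_2\|$. ∎

A matrix of order $n$ has rank at most $n$, so Lemma 2.5 applied to one system cannot give a cost above $\log_2n$. To get past this, we apply it to many small systems at once.

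**Lemma 2.7.** *Fix $t$ and a matrix $E$ of rank one. Let $L_0,L_1$ depend on a parameter $x$, and $R_0,R_1$ on a parameter $y$, both from finite sets. Suppose that a scheme of cost $s$ runs without breakdown on (2.2) for every $(x,y)$. Let $z(x,y)$ be the entry of $\tilde Z_{14}$ in a fixed position. Then the matrix $(z(x,y))_{x,y}$ has rank at most $2^s$.*

*Proof.* Separating the first three blocks from the fourth, write each matrix in (2.2) as

$$\begin{pmatrix}M'(x)&M^\circ\\0&M''(y)\end{pmatrix},\qquad\text{and form}\qquad\widehat M=\begin{pmatrix}\bigoplus_xM'(x)&\mathbf 1\mathbf 1^T\otimes M^\circ\\0&\bigoplus_yM''(y)\end{pmatrix}.$$

Consider the algebra of matrices shaped like $\widehat M$, with arbitrary diagonal summands and an arbitrary upper right corner. For each $(x,y)$, taking the principal submatrix on the summands $x$ and $y$ is a unital homomorphism on this algebra. An element is nonsingular exactly when all these images are nonsingular. Consequently the scheme runs on the four matrices $\widehat M$, and the images of its output $\widehat Z$ are the outputs $\tilde Z$.

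Let $Q$ project onto the summands indexed by $x$. Then $\nabla\widehat C_2$ has rank one, and $\nabla$ vanishes on the other three inputs. The matrix $(z(x,y))$ is a submatrix of $\nabla\widehat Z$, so Lemma 2.5 applies with $d=1$. ∎

We can now prove the main result.

**Theorem 2.8.** *Let $\kappa>4$, $s\ge0$ and $n\ge16s+33$. For every scheme of cost at most $s$ there is a system in $\mathcal S_n(\kappa)$ on which*

$$\operatorname{err}\ge\tfrac12(1-4/\kappa)^{s+1}.$$

*In particular, let $\kappa\ge8$, $\varepsilon\le1/16$, $T=\kappa\log_2(1/\varepsilon)$ and $n\ge T+33$. Then the least cost of a scheme with $\|Z-S_X\|\le\varepsilon$ throughout $\mathcal S_n(\kappa)$ lies between $T/16$ and $4T$.*

*Proof.* Put $h=s+1$ and $p=h+1$, and number the coordinates $0,\dots,h$. For $x,y\in\{0,1\}^h$ and $b\in\{0,1\}$, define

$$L_b=\theta\sum_{j:\,x_j=b}e_{j-1}e_j^T,\qquad E=e_he_h^T,\qquad R_b=\sum_{j=1}^h(-1)^{by_j}e_je_{j-1}^T.\tag{2.5}$$

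These matrices are admissible, and $n>16p$. Choose one $t<1$ such that Lemma 2.6 applies to all $(x,y)$ and $t^{4h+1}\ge1/\sqrt2$. We may assume that the scheme breaks down on none of the resulting systems.

Only the word $w=x$ contributes to the entry $(0,0)$ of (2.3). Hence

$$H_{00}=\delta(-1)^{x^Ty},\qquad\delta=t^{4h+1}\theta^h.$$

The matrix $(\delta(-1)^{x^Ty})_{x,y}$ is a multiple of a Hadamard matrix, and its $2^h$ singular values all equal $\delta2^{h/2}$. By Lemma 2.7, the corresponding matrix of outputs $(z(x,y))$ has rank at most $2^{h-1}$. The Eckart–Young theorem gives

$$\sum_{x,y}\big|z(x,y)-\delta(-1)^{x^Ty}\big|^2\ge2^{h-1}\cdot2^h\delta^2.$$

There are $4^h$ terms, so one difference has modulus at least $\delta/\sqrt2\ge\theta^h/2$. Lemma 2.6 now proves the first assertion.

For $\kappa\ge8$ we have $\theta\ge2^{-8/\kappa}\ge1/2$. If $s<T/16$, then $n\ge16s+33$, and on some system

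$$\operatorname{err}\ge\tfrac14\,2^{-8s/\kappa}>\tfrac14\sqrt\varepsilon\ge\varepsilon.$$

The upper bound is Theorem 2.3 with $j=\lceil T+2\kappa\rceil\le2T$. ∎

One might hope to treat (1.2) through uncoupled Sylvester equations, for which direct solvers exist. This can save at most a logarithmic factor. By a *Sylvester step* we mean an instruction of cost one that returns the solution $V$ of $MV-VM'=M''$, where $M,M',M''$ are available. It breaks down if $M$ and $M'$ have a common eigenvalue.

**Theorem 2.9.** *Let $\kappa>4$, let $h\ge1$ be an integer, and suppose that $n\ge16h+17$ and $(8h+8)^s\le2^{h-1}$. For every scheme of cost at most $s$ that may contain Sylvester steps, there is a system in $\mathcal S_n(\kappa)$ on which $\operatorname{err}\ge\frac12(1-4/\kappa)^h$.*

*Proof.* We use (2.5) again. The inverse of the operator $V\mapsto MV-VM'$ is a polynomial in that operator. Hence $V$ is a linear combination of the matrices $M^aM''M'^c$, and (2.4) holds for $V$ with some matrix $\tilde V$. This matrix solves the restricted equation. That equation has a unique solution, because restriction creates no new eigenvalues. So Lemma 2.6 remains valid.

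Write $(b,j)$ for coordinate $j$ of block $b$, and order the coordinates as

$$(2,0),(3,0),(1,0),\ \dots,\ (2,h),(3,h),(1,h),\ (4,h),\dots,(4,0).$$

Then the matrices (2.2) are upper triangular, with diagonals independent of $x$ and $y$. In the matrices $\widehat M$ of Lemma 2.7, group together all copies of each coordinate. They become block upper triangular with $4h+4$ diagonal blocks, each a multiple of the identity.

Every instruction preserves this form. So each matrix computed from the $\widehat M$ has the same eigenvalues as each of its images, and its minimal polynomial has degree at most $4h+4$. In particular, the Sylvester steps do not break down on the $\widehat M$, and by uniqueness they commute with taking images.

For such a step,

$$M\nabla V-(\nabla V)M'=\nabla M''-(\nabla M)V+V\nabla M'.$$

With $\mathcal U$ as in Lemma 2.5, the columns of $\nabla V$ therefore lie in $\sum_{a=0}^{4h+3}M^a(\mathcal U+V\mathcal U)$. Each counted instruction thus multiplies $\dim\mathcal U$ by at most $8h+8$. The matrix $(z(x,y))$ has rank at most $2^{h-1}$, and we finish as in Theorem 2.8. ∎

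Under the assumptions of the second part of Theorem 2.8, the choice $h=\lfloor T/16\rfloor$ shows that the cost with Sylvester steps is $\Omega(T/\log T)$.

In the next theorem the system is chosen before the scheme.

**Theorem 2.10.** *Let $\kappa>4$, $s\ge0$ and $n\ge4^{s+3}$. There is one system in $\mathcal S_n(\kappa)$ on which every scheme of cost at most $s$, with conjugate transposition allowed at no cost, has*

$$\operatorname{err}\ge\tfrac12(1-4/\kappa)^{2s+1}.$$

*Proof.* Put $h=2s+1$, and index the coordinates by the binary words of length at most $h$. Then $p=4^{s+1}-1$ and $n>16p$. With $\varnothing$ the empty word, the matrices

$$L_b=\theta\sum_{|w|<h}e_{bw}e_w^T,\qquad E=e_\varnothing e_\varnothing^T,\qquad R_b=\sum_{|w|<h}e_we_{bw}^T$$

are admissible. Apply Lemma 2.6 with $t^{4h+1}\ge1/2$. By (2.3), $H$ is diagonal, with entries $t^{4|w|+1}\theta^{|w|}\ge\theta^h/2$.

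Let $Q$ project onto the first three blocks of (2.2). The second part of Lemma 2.5, with $d=2$, gives $\operatorname{rank}\tilde Z_{14}\le2\cdot3^s<p$. Take $u$ with $\|u\|=1$ and $\tilde Z_{14}u=0$. Then $\|\tilde Z_{14}-H\|\ge\|Hu\|\ge\theta^h/2$. ∎

On a given system, an algorithm that chooses its instructions and scalars adaptively executes some scheme. Theorem 2.10 therefore covers line searches, Anderson acceleration, and (1.2) with GMRES as the inner solver. For $\kappa\ge8$, $\varepsilon\le1/16$ and $s<T/32$, its bound exceeds $\frac14\sqrt\varepsilon\ge\varepsilon$. This proves the third claim of the introduction.

Finally, we keep $n$ fixed and let the accuracy grow.

**Theorem 2.11.** *Let $n\ge128$, $r=\lfloor\log_2n\rfloor-6$ and $m=2^{2r+1}$, so that $m>n^2/8192$. If $2^s<\binom{m+k}{k}$, then every scheme of cost at most $s$ has*

$$\operatorname{err}\ge\tfrac14m^{-6k}$$

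*on some system in $\mathcal S_n(8)$.*

*Consequently, suppose that for every $j$ a scheme of cost at most $s_0j+s_1$ has $\operatorname{err}\le c\lambda^{\nu^j}$ throughout $\mathcal S_n(8)$, where $c>0$ and $0<\lambda<1<\nu$. Then $s_0\ge m\log_2\nu$.*

*Proof.* Take two copies $w,w'$ of each binary word of length at most $r$, and identify $\varnothing'$ with $\varnothing$. This gives $p=2^{r+2}-3$ coordinates, and $n>16p$. Let $x\in\mathbb C^m$ have entries of modulus one, indexed by the words of length $\ell=2r+1$. Define

$$G_b(x)=\sum_{|w|<r}\big(e_we_{wb}^T+e_{(bw)'}e_{w'}^T\big)+2^{-r}\sum_{|u|=|w|=r}x_{ubw}\,e_ue_{w'}^T.$$

The entry $(\varnothing,\varnothing)$ of $G_{w_1}(x)\cdots G_{w_q}(x)$ vanishes unless $\ell$ divides $q$. In that case it is the product of the numbers $2^{-r}x_u$ over the consecutive pieces $u$ of length $\ell$ into which $w_1\cdots w_q$ splits.

For a second such vector $y$, let $y^\dagger_u$ be the conjugate of the entry of $y$ at the reversal of $u$. Set

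$$L_b=\tfrac18G_b(x),\qquad E=\tfrac12e_\varnothing e_\varnothing^T,\qquad R_b=\tfrac12G_b(y^\dagger).$$

Since $\langle G_b\rangle\mathbf 1\le2\cdot\mathbf 1$, these matrices are admissible for $\kappa=8$. Let $x$ and $y$ range over the $D=(k+1)^m$ vectors of $(k+1)$-th roots of unity, and apply Lemma 2.6 with a common $t$ satisfying $t^4\ge1/2$. Formula (2.3) gives

$$H_{\varnothing\varnothing}=\frac t2\sum_{j\ge0}\Big(\tau\sum_ux_u\bar y_u\Big)^j,\qquad\tau=4^{-r}(t^4/16)^\ell\ge m^{-6}.$$

For a multi-index $\alpha$, let $\chi_\alpha=(x^\alpha)_x\in\mathbb C^D$. By the multinomial theorem, the matrix $(H_{\varnothing\varnothing})_{x,y}$ equals $\sum_\alpha c_\alpha\chi_\alpha\chi_\alpha^*$ with $c_\alpha\ge\frac14\tau^{|\alpha|}$. The $\binom{m+k}{k}$ vectors $\chi_\alpha$ with $|\alpha|\le k$ are orthogonal, and each has squared Euclidean length $D$. So this positive semidefinite matrix has at least $\binom{m+k}{k}$ eigenvalues that are at least $\frac14Dm^{-6k}$.

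Unless the scheme breaks down, Lemma 2.7 shows that $(z(x,y))$ has rank less than $\binom{m+k}{k}$. The difference of the two matrices then has spectral norm at least $\frac14Dm^{-6k}$. One of its entries has modulus at least $\frac14m^{-6k}$, and Lemma 2.6 gives the first assertion.

For the second, take $k=\lfloor\gamma\nu^j\rfloor$, with $\gamma>0$ so small that $c\lambda^{\nu^j}<\frac14m^{-6k}$ for all large $j$. Then

$$2^{s_0j+s_1}\ge\binom{m+k}{m}\ge(k/m)^m.$$

Take logarithms, divide by $j$, and let $j\to\infty$. ∎

## 3. Numerical example

The figures in this section are values of the bounds proved above, not measurements.

**Example 3.1.** Let $n=7000$, $\kappa=100$ and $\varepsilon=10^{-8}$. We have $16\cdot433+33\le n$ and $\frac12(0.96)^{434}>10^{-8}$. By Theorem 2.8, a scheme that attains accuracy $\varepsilon$ throughout $\mathcal S_n(100)$ needs at least $434$ products and inversions. By Theorem 2.3, $1971$ fixed-point steps, or $3942$ products, are enough. If the two equations have the same coefficients, ten steps of logarithmic reduction are enough, since $1971<2^{11}$.

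**Example 3.2.** Let $\kappa=n\ge33$ and $s\le(n-33)/16$. Theorem 2.8 and Bernoulli's inequality give a system on which

$$\operatorname{err}\ge\tfrac12\Big(1-\frac{4(s+1)}n\Big)\ge\frac38,$$

although $\|S_X\|=1$. Thus a scheme needs $\Omega(n)$ operations to guarantee even one correct digit on $\mathcal S_n(n)$. With conventional dense arithmetic this is $\Omega(n^4)$ flops. For (1.3) with the same condition number, $O(n^3\log n)$ flops suffice.

## 4. Conclusion

Iteration (1.2) is written with $n\times n$ matrices, but no scheme of bounded cost carries out even its second step on all positive stochastic systems. For $\kappa\ge8$, $\varepsilon\le1/16$ and $n\ge\kappa\log_2(1/\varepsilon)+33$, no scheme improves on the worst-case cost of the fixed-point iteration by more than a constant factor. In this range the coupling in (1.1) makes the problem exponentially more expensive than (1.3).

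For data-dependent scalars we obtained the same order of cost only when $n$ is exponential in $\kappa\log(1/\varepsilon)$. We do not know whether polynomial $n$ suffices in that case, or whether any scheme attains the bound of Theorem 2.11 on the cost per step.
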